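# DISCOUNT FACTORS ABOVE ONE: EXISTENCE, ERGODICITY AND COMPLEXITY FOR FINITE MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

When rewards grow faster than the rate of interest, a Markov decision process has a discount factor $\alpha>1$. Morton and Wecker showed that ergodicity can offset the growth, so that relative values still converge. In general, however, the infinite horizon equations have no solution. We consider the stationary problem with finitely many states and actions. We prove that for every $\alpha$, with no ergodic assumption, there is a terminal reward under which a single stationary policy is optimal for every horizon. We then study the cost of finding such a policy at any fixed rational $\alpha>1$. If $\alpha$ times the Hajnal measure of every policy is below one, the task is polynomially equivalent to solving a turn-based stochastic game. If $\alpha$ times the subradius of every policy is below one, it is polynomially equivalent to the P-matrix linear complementarity problem. Without restrictions it is PPAD-hard, and solvability of the infinite horizon equations is NP-complete. Under cryptographic assumptions the task remains intractable even when the relative values converge to one limit from every terminal reward and the unique optimal policy has subradius zero.

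## 1. Introduction

We ask whether a finite Markov decision process with discount factor $\alpha>1$ has a stationary optimal policy, and how hard such a policy is to find. The case arises whenever the scale of an operation grows faster than money is discounted.

For $\alpha\le1$ both answers are classical. Some stationary policy is *canonical*: for a suitable terminal reward it is optimal at every horizon [4], [8], [27]. Linear programming finds one.

Less is known for $\alpha>1$. Dirickx [9] treated deterministic problems. For recursions with nonnegative matrices, Zijm [28] obtained expansions at the dominant eigenvalue. Here the dominant term may be common to all states, and it then says nothing about the decisions. Morton and Wecker [19] showed that the decisions are governed by the product of $\alpha$ and an ergodic measure, and they compared three such measures: an outer measure, the Hajnal measure, and the subradius. Their results for $\alpha>1$ assume either enough ergodicity or convergence itself. Recent work on the same rates [17] concerns $\alpha<1$.

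Our first result is that canonical policies exist for every $\alpha$. The proof shows more generally that every continuous piecewise affine map of $R^m$ with finitely many pieces has an orbit which stays in one piece. Kohlberg [16] proved this for nonexpansive maps, with an orbit on a half-line. Eaves and Rothblum [11] studied invariant polynomial curves. Neither kind of orbit need exist here. Brumfiel's fixed point theorem [6] yields arbitrarily long finite orbits in one piece, but not an infinite one.

Our second result is that the three measures of [19], which may look like successively better estimates of one rate, lead to three well-known computational problems. In the table $\alpha>1$ is fixed and rational, and the measures $d\ge h\ge r$ are taken over all policies.

| Assumption | Finding a canonical policy |
|---|---|
| $\alpha d<1$ (outer measure) | reduces to an ordinary discounted problem |
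| $\alpha h<1$ (Hajnal measure) | equivalent to turn-based stochastic games |
| $\alpha r<1$ (subradius) | equivalent to P-matrix linear complementarity |
| same limit from all terminal rewards | at least as hard as sink of verifiable line |
| none | always solvable, and PPAD-hard |

The first line follows from a known transformation [23]. To our knowledge the other lines, and the existence theorem, are new. Stochastic games are known to reduce to P-matrix complementarity [15], and Borzechowski et al. [5] showed the latter equivalent to Bellman-type equations with signed coefficients. We obtain these problems from one decision maker with true transition probabilities and convergent relative values.

In §2 the model is stated. In §3, Theorem 1 establishes existence by a parity argument. In §4 recursions with signed coefficients are realized as decision processes, and Theorem 2 treats the Hajnal measure. In §5 a stabilization lemma leads to Theorem 3 on the subradius. In §6, Theorems 4 and 5 give the hardness results.

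## 2. The Model

This section fixes notation and relates canonical policies to the infinite horizon equations.

1. The states are $1,\dots,N$, with $N\ge2$, and $m=N-1$. State $i$ has a finite nonempty action set $Z(i)$, and these sets are disjoint. Action $a$ has a reward $q_a$ and a row $P_a$ of transition probabilities. A policy $z$ selects $z(i)\in Z(i)$ for each $i$ and has matrix $P_z$.

2. The discount factor is $\alpha>0$. Given a terminal reward $v^0\in R^N$, the optimal values satisfy
$$v^{n+1}(i)=\max_{a\in Z(i)}\{q_a+\alpha P_av^n\}.\tag{1}$$

3. The relative values are $x^n(i)=v^n(i)-v^n(N)$. We regard $x^n$ as a point of $R^m$ when convenient.

4. The infinite horizon equations are
$$x(i)+g=\max_{a\in Z(i)}\{q_a+\alpha P_ax\},\qquad x(N)=0.\tag{2}$$
Their solutions correspond to the fixed points of the relative value recursion.

5. A policy is *canonical* if, for some $v^0$, it attains every maximum in (1) for all $n\ge0$.

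6. $\dot P$ is the $m\times m$ matrix with entries $P(i,j)-P(N,j)$. Its eigenvalues are those of $P$ with one copy of 1 removed. Its spectral radius is the *subradius* $r(P)$.

7. The ergodic measures of the problem are
$$d=1-\sum_j\min_aP_{aj},\qquad h=\max_{a,b}\tfrac12\|P_a-P_b\|_1,\qquad r=\max_z r(P_z),$$
where in $h$ the actions $a,b$ belong to different states. By [19, Corollary 9.2], $r\le h\le d$.

8. In computational statements all data are rational and written in binary. Assumptions on an instance are promises, which an algorithm need not verify. Unmarked norms are max norms.

OBSERVATION 1. (a) A policy which is maximizing at a solution of (2) is canonical. (b) Suppose $z$ is canonical for a terminal reward whose relative values are bounded, as they must be if $\alpha r(P_z)<1$. Then $z$ is maximizing at some solution of (2), and linear programming finds such a solution from $z$.

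For (a), take $v^0=x$. For (b), the points at which $z$ is maximizing form a closed convex polyhedron on which the recursion is affine. Any limit point of the averages of the $x^n$ is a fixed point in it.

OBSERVATION 2 (compare [23]). Let $\mu_j=\min_aP_{aj}$. If $\alpha d<1$, then $u(i)=\max_a\{q_a+\alpha(P_a-\mu)u\}$ is an ordinary discounted problem with factor $\alpha d$. Its relative values solve (2).

EXAMPLE. State 2 is absorbing with reward 0. In state 1 one may wait, with reward 0, or sell, with reward 1 and a move to state 2. Then $x^{n+1}=\max(\alpha x^n,1)$. For $\alpha>1$ there is no fixed point and no orbit polynomial in $n$. But waiting is canonical, with $x^n=\alpha^n$.

## 3. Existence of Canonical Policies

In this section we solve (1) in an ordered space of sequences. The solutions may form a continuum, so we count them by their Euler characteristic and show that the count is odd. The pairing of boundary points is modelled on complementary pivoting [18]. Positive real eigenvalues play a similar part in Tiwari's analysis of a single linear loop [25].

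DEFINITION 1. $\mathcal H$ is the real span of the sequences $n^j\lambda^n$, where $j\ge0$ is an integer and the *base* $\lambda\ge\frac12$ is real. An element is positive if it is positive for all large $n$. The shift is $(\sigma\xi)(n)=\xi(n+1)$.

This is a total order, since the sign of an element is the sign of its fastest growing term. Let $f=(\sigma-\lambda)^kf_1$ be a real polynomial with $f_1(\lambda)\ne0$. Then $f(\sigma)$ annihilates $n^j\lambda^n$ if $j<k$. If $j\ge k$, the image has leading term
$$f_1(\lambda)\,\lambda^k\frac{j!}{(j-k)!}\;n^{j-k}\lambda^n.\tag{3}$$
Hence every nonzero $f(\sigma)$ maps $\mathcal H$ onto itself and has a finite dimensional kernel.

A subset of a finite dimensional space is *semilinear* if it is a finite Boolean combination of half-spaces. We use the following standard properties of the Euler characteristic $\chi$ of such sets [10, Chapter 4].

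- It is additive over disjoint unions and invariant under affine bijections.
- It equals $(-1)^k$ on a nonempty relatively open convex polyhedron of dimension $k$. Thus a point, an open interval and a half-open interval have characteristics $1$, $-1$ and $0$.
- Integration with respect to $\chi$ obeys Fubini's theorem. In particular, a set has even characteristic if all its fibers under an affine map do.

LEMMA 1. *Let $s_a(\xi)=f_a(\sigma)\xi-b_a$ be finitely many functions of $\xi\in\mathcal H$, where $b_a\in\mathcal H$ and the $f_a$ are nonzero polynomials. Suppose that both signs occur among the leading coefficients of the $f_a$, and that no two $s_a$ vanish at the same point. Then $B=\{\xi:\min_as_a(\xi)=0\}$ has even Euler characteristic.*

PROOF. Choose $\xi^a$ with $s_a(\xi^a)=0$. Choose finitely many sequences $n^j\lambda^n$ whose span $W$ contains every $\xi^a$ and the kernel of every $f_a(\sigma)$. Then $B\subset W$. List these sequences in order of decreasing growth. Let $c_1,\dots,c_M$ be the coordinates of $\xi\in W$, and $c^a_1,\dots,c^a_M$ those of $\xi^a$.

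Say that $a$ *ignores* $l$ if $f_a(\sigma)$ annihilates the $l$th sequence. Let $\epsilon_a(1)$ be the sign of the leading coefficient of $f_a$. Put $\epsilon_a(l+1)=-\epsilon_a(l)$ if $a$ ignores $l$, and $\epsilon_a(l+1)=\epsilon_a(l)$ otherwise.

If $l$ has base $\lambda$ and is not ignored, the number of earlier ignored indices is the number of real zeros of $f_a$ above $\lambda$, counted with multiplicity. So $\epsilon_a(l)$ is the sign of the coefficient in (3). The images of the sequences not ignored have strictly decreasing growth. Therefore $s_a(\xi)$ has the sign of $\epsilon_a(l)(c_l-c_l^a)$ at the first index $l$ which is not ignored and has $c_l\ne c^a_l$. If there is no such index, $s_a(\xi)=0$.

Given $c_1,\dots,c_l$, call $a$ *settled* if such an index has already occurred. Define $I_l^+(c_1,\dots,c_l)$ to be 1 if no $a$ is settled with negative sign and every unsettled $a$ has $\epsilon_a(l+1)=+1$. Otherwise let it be 0. Define $I_l^-$ in the same way with $\epsilon_a(l+1)=-1$. We claim that
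$$\int I_l^{\pm}\,d\chi(c_l)=-I_{l-1}^{\mp}.\tag{4}$$

Fix $c_1,\dots,c_{l-1}$. If some $a$ is settled with negative sign, both sides vanish. Otherwise split the unsettled $a$ into the set $U_0$ of those which ignore $l$ and the set $U_1$ of the rest. Then $I_l^+=1$ exactly when

- $\epsilon_a(l)=-1$ for all $a\in U_0$;
- $c_l\ge c_l^a$ for all $a\in U_1$ with $\epsilon_a(l)=+1$; and
- $c_l<c_l^a$ for all $a\in U_1$ with $\epsilon_a(l)=-1$.

If some $a\in U_1$ has sign $+1$, the admissible $c_l$ form a half-open interval or the empty set, and the integral is 0. If none does, the last two conditions define a nonempty open interval. Thus the integral is $-1$ when every unsettled $a$ has $\epsilon_a(l)=-1$, and is 0 otherwise. This proves (4) for $I_l^+$. The other case is symmetric.

Now $I_0^+=I_0^-=0$, because both signs occur. So $I_M^++I_M^-$ has integral zero. This function is 0 where some $s_a<0$ and is 2 where all $s_a>0$. On $B$ it is 1, since exactly one $a$ is unsettled there. Hence $\chi(B)$ is even. Q.E.D.

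THEOREM 1. *For every $\alpha>0$, every Markov decision problem with finitely many states and actions has a canonical policy. The terminal reward can be chosen so that each $v^n(i)$ is a linear combination of sequences $n^j\lambda^n$ with real $\lambda\ge1$.*

PROOF. For $a\in Z(i)$ let $A_a=\sigma e_i-\alpha P_a$, a row of polynomials in $\sigma$. For every policy $z$, the determinant of the matrix $A_z$ is monic.

*Step 1: perturbation.* For $v\in\mathcal H^N$ define the slacks
$$s_a(v)=A_av-q_a-\eta_a2^{-n}.$$
For each set of rows which is dependent over $R(\sigma)$, fix a relation $\sum c_a(\sigma)A_a=0$ whose polynomial coefficients have no common factor. The numbers $c_a(\frac12)$ are not all zero. Choose the real vector $\eta$ so that $\sum c_a(\frac12)\eta_a\neq0$ for each of these finitely many relations. Then $\sum c_a(\sigma)s_a(v)\ne0$ for all $v$. Thus *the slacks of a dependent set of rows never vanish together*. In particular no $N+1$ slacks do.

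Let $S(Z)$ be the set of $v\in\mathcal H^N$ with $\min_{a\in Z(i)}s_a(v)=0$ for all $i$. By the Smith normal form over $R[\sigma]$, the slacks of any $N$ independent rows vanish on a nonempty finite dimensional affine space. So $S(Z)$ is a semilinear subset of a finite dimensional space.

We prove that $\chi(S(Z))$ is odd, by induction on the number of actions, with $\eta$ fixed. If there is only one policy, $S(Z)$ is an affine space and $\chi=\pm1$. Otherwise take a state $i$ with at least two actions, choose $b\in Z(i)$, and let $Z'$ be the problem without $b$.

*Step 2: edges.* Let $y$ select one action at each state other than $i$. Let $E_y$ be the set on which these $N-1$ slacks vanish. On $E_y$ consider the function $-s_b$, together with the functions $s_a$ for all actions $a$ of $Z'$ outside $y$. Let $B_y$ be the subset of $E_y$ where the minimum of these functions is zero. By Step 1, $B_y$ is semilinear and finite dimensional. We show that $\chi(B_y)$ is even.

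The rows of $y$ are independent. The Smith normal form gives an invertible polynomial change of variables after which $E_y$ is the set of pairs $(\kappa,\xi)$, with $\kappa$ in a finite dimensional affine space and $\xi\in\mathcal H$ free. In these variables $s_a=f_a(\sigma)\xi-b_a(\kappa)$. The determinant of the rows of $y$ together with $A_a$ is $f_a$ times a nonzero polynomial which does not depend on $a$.

Consequently the $f_a$ with $a\in Z(i)$ are nonzero, and their leading coefficients have one sign. Our list contains $-s_b$ and at least one $s_a$ with $a\in Z'(i)$, so both signs occur in it.

Fix $\kappa$. A function with $f_a=0$ is constant in $\xi$, and it is nonzero by Step 1. If such a function is negative, the fiber of $B_y$ over $\kappa$ is empty. Otherwise discard these functions and apply Lemma 1. In both cases the fiber has even characteristic. Hence so has $B_y$.

*Step 3: summation.* Split each $B_y$ according to the one function which vanishes, and sum the characteristics over $y$.

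A part on which the vanishing function belongs to a state $j\ne i$ occurs twice, since two actions at $j$ have zero slack and either may be the one in $y$. The parts on which an action of $Z'(i)$ has zero slack partition $S(Z')\cap\{s_b<0\}$. The remaining parts partition $S(Z)\cap\{s_b=0\}$. These two sets therefore have characteristics of equal parity.

The rest of $S(Z')$ and the rest of $S(Z)$ are the same set, namely $S(Z')\cap\{s_b>0\}$. So $\chi(S(Z))\equiv\chi(S(Z'))\pmod 2$, which completes the induction.

*Step 4: removing the perturbation.* Take $v\in S(Z)$ and a policy $z$ with zero slacks. Delete all terms with base below 1. This operation is linear, commutes with $\sigma$, and preserves nonnegativity. The resulting sequence therefore satisfies (1), with $z$ maximizing, for all $n\ge n_0$. Use its value at $n_0$ as the terminal reward. Q.E.D.

COROLLARY 1.1. *If (2) has no solution, then some canonical policy $z$ has unbounded relative values, and $\dot P_z$ has a real eigenvalue at least $1/\alpha$. In particular, (2) is solvable if $\alpha r<1$, or if the relative values are bounded for each terminal reward.*

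PROOF. The relative values of Theorem 1 are not constant, so their leading term $u\,n^j\lambda^n$ is unbounded. Comparing leading terms in the recursion gives $\alpha\dot P_zu=\lambda u$. Q.E.D.

DEFINITION 2. A *circuit* is a finite list of gates. Each gate is the maximum of one or two affine functions of the inputs and earlier gates. Some gates are designated as outputs. Minima and absolute values can be expressed in this way.

COROLLARY 1.2. *Let $G:R^m\to R^m$ be continuous, and affine on each of finitely many polyhedra covering $R^m$. Then one of the polyhedra contains an entire forward orbit. If every orbit is bounded, $G$ has a fixed point.*

PROOF. Each coordinate of $G$ is a maximum of minima of affine functions [22], so $G$ has a circuit. Take one unknown sequence for each input and each gate. Impose the gate equations, and require the shifted inputs to equal the outputs. For any selection of one term per gate, eliminating the gates shows that the determinant is a characteristic polynomial, hence monic. This is the only property of the rows used in Theorem 1.

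We obtain an orbit in $\mathcal H^m$ with bases at least 1. Every affine function has eventually constant sign along it, so a tail lies in one polyhedron. If the orbit is bounded, it is constant. Q.E.D.

## 4. Signed Recursions and the Hajnal Measure

From here on, $\alpha>1$ is fixed and rational. We first show that the surplus $\alpha-1$ permits negative coefficients in the relative value recursion. Theorem 2 uses these to represent an opponent. Making a signed matrix stochastic by adding a constant is an old device [26]. What $\alpha>1$ contributes is that no attenuation results.

Put $\beta=(1+\alpha)/2$ and $\eta=(\alpha-1)/(4N)$.

LEMMA 2. *Let $G_i(x)=\max_{a\in Z(i)}\{q_a+B_ax\}$ for $i=1,\dots,m$. Suppose each row $B_a$ is within $\ell_1$ distance $\eta$ of some $\gamma e_j$ with $0\le\gamma\le\beta$. Then $G$ is the relative value recursion of a problem with $N=m+1$ states, and $\alpha\dot P_z=B_z$ for every policy. All transition probabilities are at least $\eta/\alpha$.*

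PROOF. Give state $N$ one action, with $q_a=0$ and $B_a=0$. For every action define
$$\alpha P_a=(B_a,\ \beta-B_a\mathbf 1)+2\eta\mathbf 1^T.\tag{5}$$
The entries are at least $\eta$ and sum to $\alpha$. If $x$ is the relative value vector of $v$, then $\alpha P_av=B_ax+\beta v(N)+2\eta\sum_jv(j)$. The last two terms are common to all actions and cancel from the relative values. Q.E.D.

A *discounted turn-based stochastic game* asks for the unique solution of equations
$$w_i=\operatorname{opt}_{a\in Z(i)}\{c_a+\rho\,p_aw\}.$$
Here the $p_a$ are probability rows, $0<\rho<1$ is part of the input, and opt is a maximum at some states and a minimum at the others.

THEOREM 2. *For each fixed rational $\alpha>1$, solving (2) under the assumption $\alpha h<1$ is polynomially equivalent to solving discounted turn-based stochastic games.*

PROOF. Suppose $\alpha h<1$. Define a game on the ordered pairs $(i,j)$ with $i\ne j$. The maximizer chooses $a\in Z(i)$, then the minimizer chooses $b\in Z(j)$, and $q_a-q_b$ is paid. Let $h_{ab}=\frac12\|P_a-P_b\|_1$. Play moves to $(k,l)$ with probability
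$$\alpha\,(P_{ak}-P_{bk})^+(P_{bl}-P_{al})^+/h_{ab},$$
taken as zero if $h_{ab}=0$. Otherwise play stops.

The probability of continuing is $\alpha h_{ab}<1$, so the value equations of the game have a unique solution. By Corollary 1.1, (2) has a solution $x$. The expected next value of $x(k)-x(l)$ is $\alpha(P_a-P_b)x$. Subtracting equation $j$ of (2) from equation $i$ therefore shows that the value at $(i,j)$ is $x(i)-x(j)$.

To obtain the standard form, let $\rho=(1+\alpha h)/2$, so that $\rho^2\ge\alpha h$. Treat each half-move as a period, rescale the payment, divide the continuation probabilities by $\rho^2$, and send the remaining probability to an absorbing state with no reward.

Conversely, take a game. Let $\tau_i$ be $1$ at maximizing states and $-1$ at minimizing states. Then $y_i=\tau_iw_i$ is the unique fixed point of
$$K_i(y)=\max_a\Big\{\tau_ic_a+\rho\sum_j\tau_i\tau_jp_{aj}y_j\Big\}.$$
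Let $\rho'=2\rho/(1+\rho)<1$. For $x=(u,u')$ write $y=(u-u')/2$, and define
$$K'(x)=\big((2-\rho')K(y),\ -\rho'y\big).$$
At a fixed point of $K'$ we have $2y=(2-\rho')K(y)+\rho'y$, so $y=K(y)$. Each coordinate of $K'$ is a maximum of affine functions. Their coefficient rows $C_a$ sum to zero, and they satisfy $\|C_a\|_1\le\rho'$ because $(2-\rho')\rho=\rho'$.

Apply Lemma 2 to $G(x)=(1-\varepsilon)x+\varepsilon K'(x)$, with $\varepsilon=\min(\eta,1)$. By (5), for every $a\in Z(i)$ the row $\alpha P_a$ is $(1-\varepsilon)e_i+\varepsilon C_a$ plus a row common to all actions. This includes $i=N$, with $C_a=0$. Hence $\alpha h\le1-\varepsilon+\varepsilon\rho'<1$. Q.E.D.

REMARK. Algorithms for turn-based stochastic games, such as the quasipolynomial method announced in [21], thus apply to this class.

## 5. The Subradius and Linear Complementarity

We now weaken $\alpha h<1$ to $\alpha r<1$. The main step is to turn a system of equations into a globally convergent recursion by updating its coordinates at very different speeds. For one linear system this is the theorem of Fisher and Fuller [14]. Separation of time scales has also been used for threshold networks [20]. We need a nonlinear version with explicit step sizes.

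DEFINITION 3. Let $L\ge1$. An $L$-Lipschitz map $F:R^m\to R^m$ is *$L$-nested* if the following hold for $k=1,\dots,m$, where $\pi_0$ is the identity.

(a) For each $x$ there is exactly one point $\pi_kx$ which agrees with $x$ beyond coordinate $k$ and at which $F_1,\dots,F_k$ vanish.

(b) The map $\pi_k$ is $L$-Lipschitz.

(c) With $\delta_k(x)=x_k-(\pi_kx)_k$, we have $F_k(\pi_{k-1}x)=-\theta\,\delta_k(x)$ for some $\theta\in[1/L,L]$, which may depend on $x$.

Such a map has a unique zero $x^*=\pi_mx$.

LEMMA 3. *Let $F$ be $L$-nested. Put $\Lambda=8L^3$, take $0<\varepsilon\le\Lambda^{-m}$, and let $E=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)$. Then $V(x)=\max_k\Lambda^{-k}|\delta_k(x)|$ is 1-Lipschitz, and with $\gamma=\varepsilon^m/(2L)$,*
$$\|x-x^*\|\le2L\Lambda^mV(x),\qquad V(x+EF(x))\le(1-\gamma)V(x).$$

PROOF. The Lipschitz constant of $V$ is at most $(1+L)/\Lambda\le1$. Replacing $x_j$ by $(\pi_jx)_j$ and then applying $\pi_{j-1}$ gives $\pi_jx$. Hence $\|\pi_{j-1}x-\pi_jx\|\le L|\delta_j(x)|$. Summing, and writing $V=V(x)$, we get $\|x-\pi_kx\|\le2L\Lambda^kV$. The case $k=m$ is the first inequality. It also follows that
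$$|F_k(x)+\theta\delta_k(x)|\le2L^2\Lambda^{k-1}V=\frac{\Lambda^kV}{4L},\qquad |F_k(x)|\le2L\Lambda^mV.$$

Let $x'=x+EF(x)$. The map $\pi_k$ depends only on coordinates beyond $k$, so
$$|(\pi_kx')_k-(\pi_kx)_k|\le2L^2\varepsilon^{k+1}\Lambda^mV\le\frac{\varepsilon^k\Lambda^kV}{4L}.$$
Since $\varepsilon^k\theta\le1$, these estimates give
$$|\delta_k(x')|\le\Big(1-\frac{\varepsilon^k}{L}\Big)\Lambda^kV+\frac{\varepsilon^k\Lambda^kV}{2L}\le(1-\gamma)\Lambda^kV.\qquad\text{Q.E.D.}$$

LEMMA 4. *Let $F_i(x)=\max_{a\in Z(i)}\{c_a-C_ax\}$, where the rows $C_a$ have integer entries of modulus at most $K$. Suppose every matrix $C_z$ has positive leading principal minors. Then for all real constants $c_a$, $F$ is $L$-nested with $L=m\Delta$, where $\Delta=m!\,K^m$.*

PROOF. For any $x,y$ we can write $F(x)-F(y)=-C(x-y)$, where row $i$ of $C$ is a convex combination of the $C_a$ with $a\in Z(i)$. By multilinearity, all minors of $C$ have modulus at most $\Delta$, and the leading principal minors are at least 1.

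If $F_1,\dots,F_k$ vanish at both $x$ and $y$, Cramer's rule gives $\|x-y\|\le L\max_{l>k}|x_l-y_l|$. This proves (b) and the uniqueness in (a).

If $F_1,\dots,F_{k-1}$ vanish at both points and the points agree beyond $k$, then $F_k(x)-F_k(y)=-\theta(x_k-y_k)$. Here $\theta\in[1/\Delta,\Delta]$ is a ratio of consecutive leading minors. So $F_k(\pi_{k-1}x)$ has a zero as a function of $x_k$. This proves the existence in (a) by induction, and it also proves (c). Q.E.D.

A *P-matrix* is a square matrix whose principal minors are all positive. The *P-matrix linear complementarity problem* asks, for such a matrix $M$ and a vector $b$, for the solution of $\min(x,Mx+b)=0$. The solution exists and is unique [7].

THEOREM 3. *Fix a rational $\alpha>1$. Under any one of the following assumptions, solving (2) is polynomially equivalent to the P-matrix linear complementarity problem.*

(a) *$\alpha r<1$.*

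(b) *For every choice of rewards, the relative values converge to a limit independent of the terminal reward.*

(c) *For every choice of rewards, (2) has exactly one solution.*

*The equivalence persists if all three are assumed and each state has at most two actions.*

PROOF. Given $M$ and $b$, scale them to be integral. Let $F_i(x)=\max\{-x_i,\,-(Mx+b)_i\}$. The leading minors of each $C_z$ are principal minors of $M$ or equal 1, so Lemma 4 applies. Choose $\varepsilon$ as in Lemma 3, and small enough that $\varepsilon\|C_a\|_1\le\eta$ for all $a$. This needs only polynomially many digits.

Lemma 2 realizes $x+EF(x)$ as a relative value recursion, whose fixed point solves the complementarity problem. Changing the rewards changes only the constants $c_a$, so Lemma 3 gives (b) and (c). Applied to a single policy, Lemmas 3 and 4 show that the powers of $\alpha\dot P_z=I-EC_z$ tend to zero. This gives (a).

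For the converse, write $u=(x(1),\dots,x(m),g)$ and put (2) in the form
$$\min_{a\in Z(i)}\{D_au-q_a\}=0,\qquad i=1,\dots,N.\tag{6}$$
Subtracting the last row from the others shows that $\det D_z=\det(I-\alpha\dot P_z)$. We claim that these determinants have one strict sign. Under (a) they are positive. Since (b) implies (c), it remains to assume (c).

If the claim fails, either some determinant vanishes, or two policies differing in one state have determinants of opposite signs. In the second case a convex combination of their matrices is singular. In either case there are a policy $z$, a state $i$, an action $b\in Z(i)$ and a vector $u\ne0$ such that
$$D_{z(j)}u=0\quad(j\ne i),\qquad D_{z(i)}u\ge0\ge D_bu.$$
With the rewards $q_a=\min(0,D_au)$, both $0$ and $u$ solve (6). This contradicts (c).

Next reduce each minimum to two terms, as is known to be possible [5]. If it has more than two, replace two terms $f,f'$ by a new unknown $t$, and append the equation $\min(f-t,f'-t)=0$. Eliminating $t$ shows that the determinant of each new selection is the negative of that of an old selection. So a common sign persists. If a minimum has one term, repeat it.

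The system now reads $\min(Du-q,\ D'u-q')=0$. In the variable $Du-q$ this is a complementarity problem with matrix $D'D^{-1}$. Each principal minor of that matrix is the determinant of a selection divided by $\det D$, and is therefore positive. Q.E.D.

EXAMPLE. Take the cyclic P-matrix (compare [24])
$$M=\begin{bmatrix}1&2&0\\0&1&2\\2&0&1\end{bmatrix},\qquad b=-\mathbf 1.$$
In the resulting four state problem $\alpha r<1$, and the relative values always converge to $(\frac13,\frac13,\frac13)$. The policy which uses the second action in states 1 and 2 has relative values $(-1,1,0)$. Policy improvement then selects the second action in states 2 and 3, next in 3 and 1, and next in 1 and 2 again. Thus policy iteration cycles although value iteration converges.

## 6. Convergent Processes Which Are Hard to Solve

The convergence rate of [19] involves only the subradius of the optimal policy. In this section we show that for $\alpha>1$ even subradius zero does not make that policy easy to find. We first simulate circuits, as is done for finite horizons in [1]. Theorem 4 then treats general problems, and Theorem 5 treats those which converge from every terminal reward.

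DEFINITION 4. A fixed point of a circuit $G$ is *flat* if $G$ is constant near it and no gate with two terms has a tie there.

LEMMA 5. *Fix a rational $\alpha>1$. From a rational circuit $G:R^k\to R^k$ one can construct in polynomial time a decision problem, $k$ marked states and an integer $D$ with the following properties.*

(a) *The marked relative values satisfy $y^{n+D}=G(y^n)$. For $n\ge D$, all relative values are continuous functions of $y^{n-D+1},\dots,y^n$.*

(b) *The solutions of (2) correspond bijectively to the fixed points of $G$. At a flat fixed point the maximizing policy is unique and has subradius zero.*

(c) *For any rational $y$ one can compute a terminal reward with $y^1=\dots=y^D=G(y)$.*

*Each state has at most two actions, and all transition probabilities are at least $(\alpha-1)/(4\alpha N)$.*

PROOF. Insert copying gates so that the circuit is arranged in layers, each reading only the preceding layer. Replace every gate by a chain of $\kappa$ coordinates. The first computes $\beta^{1-\kappa}$ times the gate, and each later one multiplies its predecessor by $\beta$. Identify the ends of the output chains with the inputs, and mark them.

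The number $N$ grows linearly in $\kappa$ while $\beta^{1-\kappa}$ decays geometrically. So a polynomially bounded $\kappa$ makes Lemma 2 applicable.

The coordinates now form a cycle of $D$ layers. This gives (a) and the correspondence in (b). At a flat fixed point there are no ties. The matrix $\alpha\dot P_z$ is block cyclic, and the product of its blocks from the marked layer around the cycle is the derivative of $G$, which is zero. So the matrix is nilpotent. For (c), start with $y$ in the marked layer and with the values computed from $y$ in the other layers. Q.E.D.

For $t\ge0$, let
$$[u]_t=\max(u,-t)-\max(u,t)+t,$$
the truncation of $u$ to $[-t,t]$, applied coordinatewise to vectors. Its gates have ties only if $|u|=t$.

A Boolean circuit can be evaluated *at amplitude $t$* as follows. Represent true and false by $t$ and $-t$, negation by $-u$, and conjunction by $[2(u+u'-t)]_t$. On inputs $\pm t$ the outputs are $t$ times the Boolean outputs, and no ties occur if $t>0$. Minima of several terms are computed from left to right.

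THEOREM 4. *Fix a rational $\alpha>1$.*

(a) *Finding a canonical policy is PPAD-hard, even if the relative values are bounded for each terminal reward.*

(b) *Deciding whether (2) has a solution is NP-complete.*

(c) *Finding a solution is NP-hard even if the relative values from zero terminal reward converge in finitely many periods, and the maximizing policy at their limit is unique and has subradius zero.*

PROOF. Finding an exact fixed point of a circuit which maps the unit cube into itself is PPAD-complete [12]. Precede such a circuit by the projection onto the cube, and apply Lemma 5. The relative values are then bounded. By Observation 1, any canonical policy yields a fixed point. This proves (a).

Solvability is in NP, since one can guess a maximizing policy and solve a linear program. Now take a Boolean formula in $\ell\ge1$ variables. Let Next fix each satisfying assignment and send every other assignment to its cyclic successor. For $(X,y)\in R^\ell\times R$, put $t=\min(1,2|X_1|,\dots,2|X_\ell|)$ and
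$$G(X,y)=\big(\text{Next}([2X]_t)\text{ at amplitude }t,\ \ \max(0,\,y+1-2t)\big).$$

There is no fixed point with $t=0$, because $y$ then increases. At a fixed point with $t>0$ every $|X_j|$ equals $t$, so $t=\min(1,2t)$ and $t=1$. Thus the fixed points are exactly the pairs $(X,0)$ in which $X$ is a satisfying assignment. They are flat. With Lemma 5, this proves (b).

If the formula is satisfiable, the orbit of $(-\mathbf 1,0)$ reaches a fixed point. Take $v^0$ from Lemma 5(c), and replace $q_a$ by $q_a+\alpha P_av^0-v^0(i)$ for $a\in Z(i)$. The values from zero terminal reward become $v^n-v^0$, and the maximizing actions are unchanged. This proves (c). Q.E.D.

Theorem 4(c) uses one particular terminal reward. To remove that restriction we reduce from a different problem.

DEFINITION 5. An instance of *sink of verifiable line* consists of a Boolean circuit $S$ on strings, an initial string $s_0$, a binary integer $T$, and a verifying circuit. It is promised that, for $0\le i\le T$, the verifier accepts $(s,i)$ exactly when $s=S^i(s_0)$. The task is to find $S^T(s_0)$.

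This problem has no polynomial time algorithm if subexponentially secure indistinguishability obfuscation and one-way functions exist [3]. The construction below is a continuous form of the recursive halving of a line used in [2], [3] and [13].

THEOREM 5. *Fix a rational $\alpha>1$. Sink of verifiable line reduces in polynomial time to finding the canonical policy of a problem with the following properties. From every terminal reward the relative values reach the same limit in finitely many periods. The maximizing policy at that limit is unique and has subradius zero.*

PROOF. Choose the least $p\ge1$ with $2^p\ge T$. For $0\le i\le2^p$, encode the pair $\big(i,\,S^{\max(0,\,i+T-2^p)}(s_0)\big)$ as a record $R_i\in\{-1,1\}^\ell$. There is a Boolean circuit Succ taking $R_i$ to $R_{i+1}$. There are also circuits $\text{Check}_k$ which, given $R_i$ and $R$, test whether $R=R_{i+2^{k-1}}$.

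*The circuit.* Its inputs are registers $X_1,\dots,X_p\in R^\ell$. Start with $w_p=1$ and $U_p=R_0$. For $k=p,\dots,1$ compute
$$\begin{aligned}
t_k&=\min(w_k,2|X_{k1}|,\dots,2|X_{k\ell}|),\\
c_k&=\max\big(0,\ \text{Check}_k([2U_k]_{t_k},[2X_k]_{t_k})\text{ at amplitude }t_k\big),\\
w_k'&=\max(0,w_k-2c_k),\qquad w_k''=\max(0,2c_k-w_k),\\
w_{k-1}&=w_k'+w_k'',\qquad U_{k-1}=[2U_k]_{w'_k}+[2X_k]_{w''_k}.
\end{aligned}$$
Let $O$ be $\text{Succ}(U_0)$ at amplitude $w_0$. Define the targets
$$Y_k=[O]_{w_k'}+2\,[2X_k]_{\min(c_k,\,w_k/2)}.$$

For every input there are indices $i_k\le2^p-2^k$ such that $U_k=w_kR_{i_k}$. This holds with $i_p=0$. Given $i_k$, write $Q_k=R_{i_k+2^{k-1}}$. Then $c_k=t_k$ if $X_k$ has sign pattern $Q_k$, and $c_k=0$ otherwise. Hence $0\le c_k\le w_k$, and
$$[2X_k]_u=uQ_k\qquad(0\le u\le c_k).\tag{7}$$
Since $w_k''\le c_k$, we may take $i_{k-1}=i_k$ if $2c_k\le w_k$, and $i_{k-1}=i_k+2^{k-1}$ otherwise. Note that $w_k$ and $i_k$ depend only on $X_{k+1},\dots,X_p$.

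*Nesting.* We claim that
$$\begin{aligned}X_j=Y_j\text{ for all }j<k&\ \Longrightarrow\ Y_k=w_kQ_k,\\ X_j=Y_j\text{ for all }j\le k&\ \Longrightarrow\ O=w_kR_{i_k+2^k}.\end{aligned}\tag{8}$$
The second statement holds for $k=0$. Assume it for $k-1$, and let $X_j=Y_j$ for $j<k$. If $2c_k\le w_k$, then $O=w_k'Q_k$, and (7) gives $Y_k=(w_k'+2c_k)Q_k=w_kQ_k$. If $2c_k>w_k$, then $w_k'=0$, and (7) again gives $Y_k=w_kQ_k$.

Suppose that also $X_k=Y_k$. If $w_k>0$, then $c_k=w_k=w_{k-1}$ and $i_{k-1}=i_k+2^{k-1}$, which gives the second statement for $k$. If $w_k=0$, both of its sides vanish. This proves (8).

Let $F=Y-X$, with the $m=p\ell$ coordinates ordered by register, beginning with $X_1$. By (8), any initial segment of the equations $F=0$ has a unique solution for given later coordinates. One finds it by setting the relevant coordinates of $X_k$ to those of $w_kQ_k$, working down to $k=1$. Also, Definition 3(c) holds with $\theta=1$.

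Compute a bound $K\ge1$, with polynomially many digits, for the Lipschitz constants of all the $U_k$ and $Y_k$. The map $w_kQ_k$ is then $K$-Lipschitz as well. Indeed, compare two inputs with weights $w$ and $\tilde w$. If their indices $i_k$ agree, both $w_kQ_k$ and $U_k$ change by $|w-\tilde w|$. If the indices differ, $U_k$ changes by $w+\tilde w$, and $w_kQ_k$ changes by no more. So $F$ is $L$-nested with $L=(K+1)^p$.

At the zero $X^*$ of $F$ all weights $w_k$ equal 1, and $O=R_{2^p}$ is the required answer. If $\|X-X^*\|\le\frac14$, then successively $t_k=c_k=w_k=1$, so $Y=X^*$ and no gate has a tie.

*Convergence.* Take $E$, $V$, $\Lambda$ and $\gamma$ from Lemma 3, with $\varepsilon=\Lambda^{-m}$. Put $\zeta=\gamma/(16L\Lambda^m)$ and
$$G(X)=X+EF(X)+[(I-E)F(X)]_\zeta.$$
Then $V(G(X))\le(1-\gamma)V(X)+\zeta$. Along every orbit, therefore, $\limsup\|X-X^*\|\le\frac18$.

Within distance $\frac14$ of $X^*$ we have $F(X)=X^*-X$. There each coordinate either reaches its final value or moves toward it by at least $\zeta$, and it never overshoots. So every orbit reaches $X^*$ in finitely many steps, and $X^*$ is flat.

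Lemma 5 gives a decision problem with the stated properties. By Observation 1 its canonical policy is unique and determines $X^*$ in polynomial time. Q.E.D.

REMARK. Theorem 1 concerns a suitable terminal reward, not a prescribed one, and its proof uses the finiteness of the action sets. Three computational questions also remain open. We have not shown that finding a canonical policy lies in PPAD. The asymptotic Hajnal measure of [19] defines a class between those of Theorems 2 and 3, and we have not determined its complexity. Finally, the problems constructed in Theorem 3 have $\alpha r$ exponentially close to one, so the case in which $\alpha r$ is at most a fixed constant below one is not settled.
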